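\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}{\operatorname{avg}_k}
\newcommand{\Meerkat}{\textsc{Meerkat}}

\title{Simplifying and Correcting the Convergence Proof for\\ Sparse Zeroth-Order Federated Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Meerkat{} (Ran et al., 2025) is a federated zeroth-order method in which clients take $T$ local steps on a fixed set of $u$ coordinates. Its main theorem bounds the average optimality gap under the Polyak--\L{}ojasiewicz condition. We give an elementary proof of this bound in about one page, with the same learning rate and a smaller $T$-dependent error term. We add two conditions, because the theorem is false as printed. First, the mask coverage $c$ and the heterogeneity $c_h$ must satisfy $\rho:=c-(1-c)c_h>0$, which is automatic when $c\ge1/2$. Second, we require $T\le1+\rho(u+2)^2/10$. Counterexamples show that the first condition is exactly necessary and that the second is necessary up to a constant factor. A further example shows that the unrestricted statement fails even if its hidden constants may depend on the entire problem instance.
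\end{abstract}

\section{Introduction}

Federated learning trains one model on data that stay with the clients~\cite{mcmahan}. For large language models, it is expensive both to backpropagate on a client and to exchange full updates. \Meerkat{}, introduced by Ran et al.~\cite{ran}, avoids these costs with sparse zeroth-order (ZO) optimization. Clients perturb a fixed small set of parameters, estimate directional derivatives from forward passes, and upload scalars.

The main guarantee for the method is \cite[Theorem~2.1]{ran}. Its proof passes through a separate convergence theorem for each client, a Young inequality with a tuned parameter, and a comparison of local and global optima. It also contains an error. In \cite[Appendix~B.4]{ran}, Cauchy--Schwarz gives a \emph{lower} bound on $\langle\nabla f(w^r),w^{r+1}-w^r\rangle$, which is then used as an \emph{upper} bound. We show that the statement itself is false, so no proof can reach its printed generality. We prove it under two added conditions and show that each is needed.

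Our proof rests on two observations. First, all clients begin a round at the same point. There, a variance identity turns the mask's coverage of client gradients into coverage of the global gradient, and the coverage assumption is never used again. Second, the clients share their random directions. The server's update therefore has the same form as a client's, and one second-moment estimate controls both. The rest follows the descent-and-drift scheme for federated averaging~\cite{scaffold,fednova}.

The results are as follows.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{A Short Proof.} Two small lemmas and three steps give the bound with explicit constants. The same argument gives geometric convergence of the last iterate to an error floor.
\item \textbf{The Exact Coverage Threshold.} The bound requires $c>c_h/(1+c_h)$. At or below this threshold the algorithm can remain at its starting point forever.
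\item \textbf{The Range of Local Steps.} At the prescribed learning rate, the bound holds for $T$ up to order $(u+2)^2$ and fails beyond that order.
\end{itemize}

\section{Convergence of Sparse Zeroth-Order Federated Optimization}

We recall the algorithm, state the convergence theorems, and then make three claims about their hypotheses.

\subsection{\Meerkat{}: The Algorithm and Its Stated Guarantee}

\textbf{Local and Global Updates.} There are $K$ clients with losses $f_k(w)=\E_\xi f_k(w;\xi)$ on $\R^d$. The global loss is $f=\avg f_k$, where $\avg=\frac1K\sum_{k=1}^K$, and its minimum is $f^*$. Let $P$ be the projection onto the $u\ge1$ coordinates selected by the mask. Round $r$ computes
\begin{equation}\label{eq:alg}
w_k^0=w^r,\qquad w_k^{t+1}=w_k^t-\eta\,z_tz_t^\top g_k^t\quad(0\le t<T),\qquad w^{r+1}=\avg w_k^T.
\end{equation}
Here $g_k^t=\nabla f_k(w_k^t;\xi_k^t)$ for a fresh sample or batch $\xi_k^t$. The direction $z_t\sim\mathcal N(0,P)$ is independent of the past and of the samples. It is common to all clients because the server distributes the seeds. As in the analysis of~\cite{ran}, $z_t^\top g_k^t$ is the two-point difference quotient in the limit of zero perturbation size.

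\medskip\noindent
\textbf{The Stated Guarantee.} Appendix~\ref{app:assumptions} restates the six assumptions of~\cite{ran}. Their parameters are the smoothness $L$, the Polyak--\L{}ojasiewicz (PL) constant $\mu$, the heterogeneity $(c_h,\sigma_h)$, the noise $\sigma$, the squared distances $\Delta_k$ between optima, and the coverage $c$. For the learning rate
\[
\eta_*=\min\Bigl\{\frac1{L(u+2)},\ \frac{\mu\sqrt c\,(1+\sqrt{c_h})}{2L^2(u+2)^2}\Bigr\},
\]
Ran et al.\ assert that
\begin{equation}\label{eq:stated}
\frac1R\sum_{r=0}^{R-1}\E[f(w^r)-f^*]\le C_1\frac{(u+2)^2}{TR}\,\E[f(w^0)-f(w^R)]+C_2\frac{T}{u+2}+C_3.
\end{equation}
We have named the constants hidden in their $O(\cdot)$ notation and written the expectation on the left explicitly. As in the explicit bound in their appendix, the $C_i\ge0$ may depend on $K$ and on the parameters just listed, but not on $u,T,R$ or $w^0$. As in their assumptions and proofs, $u$ counts coordinates; their main text also uses this letter for a density.

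\subsection{Theoretical Convergence Analysis}

Throughout the paper,
\[
\rho=c-(1-c)c_h,\qquad s^2=\sigma^2+\sigma_h^2.
\]

\begin{theorem}[Convergence at the prescribed learning rate]\label{thm:main}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:cover} hold, $\rho>0$, and $T\le1+\rho(u+2)^2/10$. For $\eta=\eta_*$ and every $R\ge1$,
\begin{align*}
\frac1R\sum_{r=0}^{R-1}\E[f(w^r)-f^*]
&\le\frac{4L^2}{\mu^2\rho\sqrt c\,(1+\sqrt{c_h})}\cdot\frac{(u+2)^2}{TR}\,\E[f(w^0)-f(w^R)]\\
&\quad+\frac{3s^2}{\mu\rho}\cdot\frac{T+u+1}{(u+2)^2}+\frac{(1-c)s^2}{\mu\rho}.
\end{align*}
In particular \eqref{eq:stated} holds, since $T+u+1\le T(u+2)$.
\end{theorem}

This is a special case of the following statement.

\begin{theorem}[Convergence at a general learning rate]\label{thm:general}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:cover} hold, $\rho>0$, and $\eta>0$ satisfies
\begin{equation}\label{eq:step}
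L\eta(u+2)\le\tfrac13,\qquad L\eta(T-1)\le\tfrac{\rho}{10}.
\end{equation}
Put $\lambda=\mu\rho\eta T/2$ and $B=\bigl(1-c+3L\eta(T+u+1)\bigr)s^2/(\mu\rho)$. For every $R\ge1$,
\begin{align*}
\frac1R\sum_{r=0}^{R-1}\E[f(w^r)-f^*]&\le\frac{\E[f(w^0)-f(w^R)]}{\lambda R}+B,\\
\E[f(w^R)-f^*]&\le(1-\lambda)^R\bigl(f(w^0)-f^*\bigr)+B.
\end{align*}
\end{theorem}

The complete proofs are in Appendix~\ref{app:proof}. They do not depend on the counterexamples.

\medskip\noindent
\textbf{Insights from the Bounds.} (1) \emph{Frequent communication lowers the floor $B$.} The part of $B$ that remains as $\eta\to0$ is proportional to the uncovered fraction $1-c$. (2) \emph{The quadratic dependence on $u$ comes from the choice $\eta_*$.} For $T\le1+3\rho(u+2)/10$, the rate $\eta=1/(3L(u+2))$ makes the transient term linear in $u+2$. (3) \emph{The restriction on $T$ is mild.} A $0.1\%$ mask on a billion parameters has $u=10^6$. The values $T\le100$ used in~\cite{ran} are then covered whenever $\rho\ge10^{-9}$. With a suitably reduced learning rate, Theorem~\ref{thm:general} covers every $T$.

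\subsection{Claim 1: The Coverage Threshold Is Exact}

A mask can cover every client gradient and still miss their average.

\begin{proposition}\label{p:stall}
Let $c>0$ and $c_h\in(0,1)$ satisfy $\rho\le0$, and let $1\le u<d$ and $T=1$. There are two strongly convex quadratic clients, and starting points with arbitrarily large optimality gap, such that $w^r=w^0$ for all $r$ and all $\eta$. Assumptions~\ref{a:smooth}--\ref{a:cover} hold with $L=2$, $\mu=1$ and $\sigma=\sigma_h=\Delta_k=0$. Hence \eqref{eq:stated} fails for every $R$.
\end{proposition}

\subsection{Claim 2: The Range of Local Steps Has the Right Order}

\begin{proposition}\label{p:range}
Fix $K$ and the parameters in the assumptions, with $\mu\le L$ and $\Delta_k=0$, and let $1\le u<d$. If \eqref{eq:stated} holds at some pair $(T,R)$ for all instances with these parameters, then $T\le C_1(u+2)^2$.
\end{proposition}

\subsection{Claim 3: Instance-Dependent Constants Do Not Repair the Statement}

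One might weaken \eqref{eq:stated} by letting the $C_i$ depend on the losses and on $w^0$. The resulting statement is still false.

\begin{proposition}\label{p:ratchet}
There is a single instance satisfying Assumptions~\ref{a:smooth}--\ref{a:cover} for every $T$, with $K=3$, $u=2$, $c=1$ and $f(w^0)=f^*$, on which $\eta=\eta_*$ gives
\[
\liminf_{T\to\infty}\ T^{-2}\,\E[f(w^1)-f^*]>0.
\]
\end{proposition}

For any fixed $R\ge2$, the left side of \eqref{eq:stated} is then $\Omega(T^2)$. The first term on the right is nonpositive, and the other two are $O(T)$.

\section{Counterexamples}

Each claim answers one question about the stated guarantee.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{RQ1 for Claim 1:} Does coverage on every client force the server to make progress?
\item \textbf{RQ2 for Claim 2:} Can the transient term keep decreasing like $1/T$?
\item \textbf{RQ3 for Claim 3:} On a fixed instance, does the error grow at most linearly in $T$?
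\end{itemize}
In all three examples $d$ can be arbitrarily large, so the informal requirement $c\gg u/d$ of~\cite{ran} is also met.

\subsection{Answer to RQ1: Masked Gradients Can Cancel}

\begin{proof}[Proof of Proposition~\ref{p:stall}]
Put $a=\sqrt{c/(1-c)}$. Since $\rho\le0$, we have $a^2\le c_h<1$. Let the mask contain coordinate $1$ but not coordinate $2$, and take the noiseless losses
\[
f_\pm(w)=\tfrac12\|w\|^2\pm a\,w_1w_2,\qquad f(w)=\tfrac12\|w\|^2.
\]
Both clients are $2$-smooth and strongly convex with minimizer $0$, and $\|\nabla f_\pm-\nabla f\|^2\le c_h\|\nabla f\|^2$ everywhere. At $w^0=be_2$ their gradients are $b(e_2\pm ae_1)$. The mask covers exactly the fraction $a^2/(1+a^2)=c$ of each squared norm. The average gradient $be_2$ is orthogonal to $z_0$, so $w^1=w^0$, and every later round is the same. Thus \eqref{eq:stated} reads $b^2/2\le C_2/(u+2)+C_3$, which fails for large $b$.
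\end{proof}

\subsection{Answer to RQ2: The Initial Gap Stays in the Average}

\begin{proof}[Proof of Proposition~\ref{p:range}]
Choose a unit vector $v$ with $\|Pv\|^2=c$, and give every client the noiseless loss $\frac\mu2\langle v,w\rangle^2$. All the assumptions hold, with $f^*=0$ and common minimizer $0$. Keep only the term $r=0$ on the left of \eqref{eq:stated}, and use $f(w^R)\ge0$ on the right:
\[
\frac{f(w^0)}R\le\frac{C_1(u+2)^2}{T}\cdot\frac{f(w^0)}R+C_2\frac T{u+2}+C_3.
\]
Now let $f(w^0)\to\infty$.
\end{proof}

\subsection{Answer to RQ3: Noise Can Drive Clients Apart at Linear Speed}

State-dependent noise can move a particle through a periodic potential at nonzero average speed, as B\"uttiker showed~\cite{buttiker}. We use this effect to move two clients in different directions inside a nonconvex set of global minimizers. After $T$ steps, with probability bounded away from zero, the server's average lies at distance $\Omega(T)$ from that set. Appendix~\ref{app:ratchet} gives the construction and the proof.

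\section{Related Work}

The proof draws on analyses of federated averaging and on moment computations for Gaussian ZO estimators. The closest results are the single-client sparse analysis of Guo et al.~\cite{guo} and the dense shared-seed analysis of Li et al.~\cite{decomfl}. We know of no earlier correction or alternative proof of the theorem in~\cite{ran}. Appendix~\ref{app:related} attributes the individual ideas.

\section{Conclusion}

The convergence bound for \Meerkat{} follows from a variance identity at the start of each round and one estimate for sums of ZO steps. It needs $c>c_h/(1+c_h)$ and $T=O((u+2)^2)$, and it is false if either condition is dropped. We have not optimized the constant in the second condition, and we do not treat the early-stopping variant \textsc{Meerkat-vp}.

\appendix
\section*{Appendix}
Appendix~\ref{app:related} reviews earlier work. Appendix~\ref{app:theory} lists the assumptions, proves the two convergence theorems, and verifies the last counterexample.

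\section{Review of Related Work}\label{app:related}

\textbf{Federated Averaging.} Treating a round as one inexact gradient step and bounding the client drift separately is standard; see Karimireddy et al.~\cite{scaffold}. Bounding the drift by a small multiple of itself is also standard; see Wang et al.~\cite{fednova}. Haddadpour and Mahdavi~\cite{hm} analyze local methods under the PL condition. Our three proof steps follow this line of work.

\smallskip\noindent
\textbf{Zeroth-Order Methods.} Moment estimates for Gaussian directional derivatives appear in Nesterov and Spokoiny~\cite{ns}. The masked estimator and the coverage assumption come from Guo et al.~\cite{guo}. The identity \eqref{eq:gauss} below is also used in~\cite{ran}, and we reprove it. Li et al.~\cite{decomfl} use shared seeds to write the server's update in terms of averaged scalars. They also point out a reversed inequality in the analysis of Ling et al.~\cite{ling}, a predecessor of~\cite{ran}.

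\smallskip\noindent
\textbf{Masks and Heterogeneity.} Dabaja and El-Azouzi~\cite{fedplt} analyze static masks by assuming that masked gradients align with the descent direction. Liu~\cite{fedlore} gives a quadratic example in which client-specific low-rank projections cancel the descent. Proposition~\ref{p:stall} is similar in spirit, but uses one common mask. To our knowledge, Lemma~\ref{l:cover} and its matching threshold have not been stated before.

\section{Theoretical Analysis}\label{app:theory}

\subsection{Notation and Assumptions}\label{app:assumptions}

Norms are Euclidean, and $w^0$ is deterministic. Within a round, $\mathcal F_t$ is the history before the samples and the direction of step $t$ are drawn. The following are the assumptions of~\cite{ran}, in the same order.

\begin{assumption}[Smoothness]\label{a:smooth}
Each $\nabla f_k$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[PL inequality]\label{a:pl}
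For some $\mu>0$ and all $w$, $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$.
\end{assumption}
\begin{assumption}[Heterogeneity]\label{a:het}
For all $k$ and $w$, $\|\nabla f_k(w)-\nabla f(w)\|^2\le c_h\|\nabla f(w)\|^2+\sigma_h^2$, where $0\le c_h<1$.
\end{assumption}
\begin{assumption}[Sampling noise]\label{a:noise}
For all $k$ and $w$, the sample gradient $\nabla f_k(w;\xi)$ has mean $\nabla f_k(w)$ and lies within distance $\sigma$ of it.
\end{assumption}
\begin{assumption}[Optima]\label{a:opt}
The losses $f_k$ and $f$ have minimizers $w_k^*$ and $w^*$, and $\Delta_k=\|w_k^*-w^*\|^2$.
\end{assumption}
\begin{assumption}[Coverage]\label{a:cover}
For some $c\in(0,1]$, $\|Pg_k^t\|^2=c\|g_k^t\|^2$ for every client at every local step.
\end{assumption}

As in the proof in~\cite{ran}, the last assumption refers to the algorithm's static mask and a fixed $c$. Since gradients grow at most linearly, induction on \eqref{eq:alg} shows that all iterates have finite second moments.

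\subsection{\Meerkat{} Convergence Analysis}\label{app:proof}

Fix a round, condition on its starting point $w=w^r$, and write $G=\nabla f(w)$.

\begin{lemma}[Coverage of the global gradient]\label{l:cover}
$\|PG\|^2\ge\rho\|G\|^2-(1-c)s^2$.
\end{lemma}

\begin{proof}
Let $g=g_k^0$ for a uniformly random client $k$. Its mean is $G$. By Assumptions~\ref{a:het} and~\ref{a:noise}, its variance $V=\E\|g-G\|^2$ is at most $c_h\|G\|^2+s^2$. A projection does not increase variance, so
\[
\|PG\|^2+V\ \ge\ \E\|Pg\|^2\ =\ c\,\E\|g\|^2\ =\ c\,(\|G\|^2+V).
\]
Rearrange and insert the bound on $V$.
\end{proof}

\begin{lemma}[Sums of ZO steps]\label{l:sum}
Let $v_t=g_k^t$ for a fixed client $k$, or let $v_t=\avg g_k^t$. Put $a_t=\E[v_t\mid\mathcal F_t]$ and $\nu=2L\eta(u+2)\sigma^2$. Under \eqref{eq:step}, for every $\tau\le T$,
\[
L\,\E\Bigl\|\eta\sum_{t<\tau}z_tz_t^\top v_t\Bigr\|^2\le\eta\sum_{t<\tau}\bigl(\E\|Pa_t\|^2+\nu\bigr).
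\]
\end{lemma}

\begin{proof}
For a fixed vector $v$ and $z\sim\mathcal N(0,P)$,
\begin{equation}\label{eq:gauss}
\E[zz^\top v]=Pv,\qquad \E\|zz^\top v\|^2=(u+2)\|Pv\|^2.
\end{equation}
By rotation invariance, the second identity reduces to $\E[\zeta_1^2(\zeta_1^2+\dots+\zeta_u^2)]=3+(u-1)$ for independent standard normals $\zeta_i$. Given $\mathcal F_t$, the vector $v_t$ is independent of $z_t$ and has variance at most $\sigma^2$. Hence $M_t=z_tz_t^\top v_t-Pa_t$ are martingale differences with $\E\|M_t\|^2\le(u+1)\E\|Pa_t\|^2+(u+2)\sigma^2$. By Cauchy--Schwarz and the orthogonality of the $M_t$,
\[
\E\Bigl\|\sum_{t<\tau}(Pa_t+M_t)\Bigr\|^2\le2\tau\sum_{t<\tau}\E\|Pa_t\|^2+2\sum_{t<\tau}\E\|M_t\|^2.
\]
Multiply by $L\eta^2$ and use $2L\eta(\tau+u+1)\le\frac15+\frac23<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $\theta=L\eta(T-1)\le\rho/10$, and measure the client drift by
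\[
H=\max_{0\le t<T}\ \avg\E\|\nabla f_k(w_k^t)-\nabla f_k(w)\|^2.
\]

\noindent\textbf{Step 1: Server Descent.} By \eqref{eq:alg}, $w^{r+1}-w=-\eta\sum_{t<T}z_tz_t^\top v_t$ with $v_t=\avg g_k^t$. Here $a_t=\avg\nabla f_k(w_k^t)$, so $\E\|a_t-G\|^2\le H$ by Jensen's inequality. Smoothness, \eqref{eq:gauss} and Lemma~\ref{l:sum} give
\begin{align}
\E f(w^{r+1})-f(w)
&\le\frac\eta2\sum_{t<T}\E\bigl[-2\langle G,Pa_t\rangle+\|Pa_t\|^2+\nu\bigr]\notag\\
&=\frac\eta2\sum_{t<T}\bigl(\E\|P(a_t-G)\|^2-\|PG\|^2+\nu\bigr)
\ \le\ \frac{\eta T}2\bigl(H-\|PG\|^2+\nu\bigr).\label{eq:descent}
\end{align}

\noindent\textbf{Step 2: Client Drift.} For $t<T$, smoothness and Lemma~\ref{l:sum} applied to client $k$ give
\[
\E\|\nabla f_k(w_k^t)-\nabla f_k(w)\|^2\le L^2\,\E\|w_k^t-w\|^2\le L\eta\sum_{j<t}\bigl(\E\|\nabla f_k(w_k^j)\|^2+\nu\bigr).
\]
By Assumption~\ref{a:het}, $\avg\|\nabla f_k(w)\|^2=\|G\|^2+\avg\|\nabla f_k(w)-G\|^2\le2\|G\|^2+\sigma_h^2$. Therefore $\avg\E\|\nabla f_k(w_k^j)\|^2\le2H+4\|G\|^2+2\sigma_h^2$. Since $\nu\le\sigma^2$, we obtain $H\le\theta(2H+4\|G\|^2+2s^2)$. As $\theta\le\rho/10\le1/10$, this rearranges to
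\begin{equation}\label{eq:drift}
H\le\tfrac\rho2\|G\|^2+\tfrac52\theta s^2.
\end{equation}

\noindent\textbf{Step 3: Summing Over Rounds.} Insert \eqref{eq:drift} and Lemma~\ref{l:cover} into \eqref{eq:descent}. Using $\frac52\theta s^2+\nu\le3L\eta(T+u+1)s^2$ and then the PL inequality,
\begin{equation}\label{eq:round}
\E f(w^{r+1})-f(w)\le\frac{\eta T}2\Bigl(-\frac\rho2\|G\|^2+\mu\rho B\Bigr)\le-\lambda\bigl(f(w)-f^*\bigr)+\lambda B.
\end{equation}
Take full expectations, sum over $r<R$, and divide by $\lambda R$. This is the first bound.

The second bound is trivial if $f$ is constant. Otherwise $\mu\le L$, by the PL inequality and $f^*\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$. Then $0<\lambda<1$ by \eqref{eq:step}, and iterating \eqref{eq:round} proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Again we may assume $\mu\le L$. The second entry in the definition of $\eta_*$ is then at most $1/(L(u+2)^2)$, so it equals $\eta_*$. The conditions \eqref{eq:step} follow from $u\ge1$ and the hypothesis on $T$. In Theorem~\ref{thm:general}, substitute the value of $\eta_*$ into $\lambda$ and the bound $L\eta_*\le(u+2)^{-2}$ into $B$.
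\end{proof}

\subsection*{Remarks}
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{What Is Used.} The proof never uses Assumption~\ref{a:opt}. It needs Assumption~\ref{a:noise} only in mean square, and Assumption~\ref{a:cover} only at $t=0$ and with ``$\ge$''.
\item \textbf{Pooled Noise.} We read the noise assumption of~\cite{ran} client by client. If instead every sample gradient lies within $\sigma$ of the global gradient, then Assumption~\ref{a:het} holds with $c_h=0$ and $\sigma_h=\sigma$. Theorem~\ref{thm:general} then applies with $\rho=c$, for every $c>0$. The examples for Propositions~\ref{p:range} and~\ref{p:ratchet} satisfy this reading too, so $T$ must still be restricted.
\end{itemize}

\subsection{Analysis of the Fixed-Instance Counterexample}\label{app:ratchet}

We use the martingale strong law~\cite[Theorem~2.18]{hh}: if the increments of a martingale $N_t$ have uniformly bounded second moments, then $N_t/t\to0$ almost surely.

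\begin{proof}[Proof of Proposition~\ref{p:ratchet}]
All losses depend only on the two masked coordinates $w=(x,y)$, so $c=1$.

\smallskip\noindent\textbf{The Global Loss.} Let $\psi(w)=x-|y|$. Set $f(w)=(x^2-y^2)^2/(x^2+y^2)$ on the wedge $\{\psi>0\}$, and $f=0$ elsewhere. Then $f\ge\max\{\psi,0\}^2$ and $f^*=0$. On the wedge, with polar angle $\phi$, we have $f=\|w\|^2\cos^22\phi$ and
\[
\|\nabla f\|^2=(4\cos^22\phi+16\sin^22\phi)\,f.
\]
So the PL inequality holds with $\mu=2$, and $\nabla f$ tends to zero at the boundary of the wedge. The Hessian is bounded inside the wedge, so $\nabla f$ is globally Lipschitz.

\smallskip\noindent\textbf{The Clients.} Define functions of a real variable $p$ by $h(0)=0$ and
\[
q(p)=2\sin p+\tfrac14\sin2p,\qquad h'(p)=\sqrt{\tfrac23(2+\cos p)(3+\sin p)},\qquad\Phi(p)=3p-\cos p.
\]
Since $q'=(2+\cos p)\cos p-\frac12$, they satisfy
\begin{equation}\label{eq:generator}
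-q'\Phi'+\tfrac32(h')^2\Phi''=\tfrac12\Phi'\in[1,2].
\end{equation}
Let $e_\pm=(1/2,\pm\sqrt3/2)$, and let $\xi$ be a uniform random sign. The three clients have losses
\begin{align*}
f_\pm(w;\xi)&=f(w)+\eta\,q(\langle e_\pm,w\rangle)+\xi\,h(\langle e_\pm,w\rangle),\\
f_0(w)&=f(w)-\eta\,q(\langle e_+,w\rangle)-\eta\,q(\langle e_-,w\rangle).
\end{align*}
Their expected losses average to $f$. For $\eta\le1$ these are $L_0$-smooth with an absolute constant $L_0$, and Assumptions~\ref{a:het} and~\ref{a:noise} hold with $c_h=1/2$, $\sigma_h=5$ and $\sigma=3$. Each $f_k-f$ is doubly periodic and attains its minimum outside the wedge, so each $f_k$ has a minimizer. We fix $L\ge L_0$ so large that $\eta=\eta_*$ is as small as needed below.

\smallskip\noindent\textbf{Linear Motion.} Start at $w^0=(-A,0)$, where $A>0$ lies in $A_0+4\pi\mathbb Z$ and $q'(-A_0/2)=0$. Client $0$ has zero gradient there and does not move. Let $D_t^\pm$ be the displacement after $t$ steps of client $\pm$ when the term $f$ is deleted from its loss. By periodicity these processes do not depend on $A$. Along either one, the coordinate $p=\langle e_\pm,w\rangle$ has increment
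\[
\delta=-\eta\,\zeta^2\bigl(\eta q'(p)+\xi h'(p)\bigr),\qquad\zeta=\langle z_t,e_\pm\rangle\sim\mathcal N(0,1).
\]
Given the past, $\E\delta=-\eta^2q'$, $\E\delta^2=3\eta^2(h')^2+O(\eta^4)$ and $\E|\delta|^3=O(\eta^3)$, uniformly in $p$. For small $\eta$, Taylor's theorem and \eqref{eq:generator} give
\[
\E[\Phi(p+\delta)-\Phi(p)\mid\mathcal F_t]\in[0.9\eta^2,\,2.1\eta^2].
\]
The component of $D_t^\pm$ perpendicular to $e_\pm$ is a martingale. Its increments, and those of $\Phi(p)$, have bounded second moments. Apply the strong law to this martingale and to the centered increments of $\Phi(p)=3p+O(1)$. Almost surely, the distance from $D_t^\pm/t$ to the segment
\[
I_\pm=\{\alpha e_\pm:\ 0.3\eta^2\le\alpha\le0.7\eta^2\}
\]
tends to zero.

\smallskip\noindent\textbf{Aggregation.} The function $\psi$ is Lipschitz and positively homogeneous, and $\psi(e_\pm)<0$. Hence $\sup_t\psi(D_t^\pm)$ is finite almost surely. Fix $A$ so large that both suprema are at most $A$ with probability at least $1/2$. On this event the paths $w^0+D_t^\pm$ never enter the wedge. They are therefore the true client paths, and $w^1=w^0+(D_T^++D_T^-)/3$ for every $T$. For $\alpha e_+\in I_+$ and $\beta e_-\in I_-$ we have $|\alpha-\beta|\le0.4(\alpha+\beta)$, so
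\[
\psi(\alpha e_++\beta e_-)=\tfrac12(\alpha+\beta)-\tfrac{\sqrt3}2|\alpha-\beta|\ge0.09\eta^2.
\]
Thus $\liminf_T\psi(w^1)/T\ge0.03\eta^2$ on the event. Since $f\ge\max\{\psi,0\}^2$, Fatou's lemma gives $\liminf_T T^{-2}\,\E f(w^1)\ge\frac12(0.03\eta^2)^2>0$.
\end{proof}

\end{document}
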